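# Learning a consumption rule under liquidity constraints: a counterexample and a local convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 4.1 of Özak (2013) states that a consumer who revises a linear consumption rule in response to Euler errors almost surely learns a unique optimal rule. I show that this theorem is false, so it has no proof at full strength. For every discount factor $\beta$ and interest factor $R>1$ with $\beta R<1$, I construct an economy that meets its assumptions and in which no rule has all the stated properties. I then give a short proof of a weaker, local result for $\beta R<1$ and $u''<0$. Suppose that some linear rule keeps wealth bounded, saves at some but not all incomes, and has Euler errors of sufficiently small size $\varepsilon$ where it saves. Then a nearby rule is asymptotically stable, has a welfare loss of order at most $\varepsilon^2$, and is learned almost surely when updates are projected onto a small ball.

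**Key Words:** Adaptive learning, Euler equation, liquidity constraints, stochastic approximation

**JEL classification:** C6, D8, D9, E21

## 1 Introduction

The rational response to income risk and borrowing limits is hard to compute, which raises the question of whether households could find it by experience. Lettau and Uhlig (1999) and Allen and Carroll (2001) reached largely negative answers for agents who rank rules by accumulated utility. Howitt and Özak (2014) instead let agents adjust a linear rule after each Euler error, and found small welfare losses in simulations. Özak (2013) states a general theorem for this scheme: it converges almost surely to one rule, which is stable, is optimal among linear rules, minimizes squared regret, and becomes constrained at the same wealth level as the rational rule.

In this paper I show that this theorem cannot be proved, by a simpler argument or any other, because it is false. One obstacle is immediate: half of the admissible rules never save, and so never learn (Proposition 4.1). The failure goes deeper than the choice of starting point. For any $\beta R<1$, I construct an economy with an interior, stable rule that attracts nearby learners and is not optimal. In that economy no admissible rule has all the stated properties (Theorem 4.3). I know of no earlier correction.

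What I can prove in its place is local and approximate (Theorem 4.2). It requires $\beta R<1$, $u''<0$, and an interior linear rule that sometimes saves, is sometimes constrained, and has small Euler errors. The proof rests on one inequality, which holds because higher savings lower tomorrow's marginal utility. It uses no lemma from Özak (2013), no differentiation of measures, and no general theorem on stochastic approximation.

The methods have close antecedents. The inequality adapts the argument of Tsitsiklis and Van Roy (1997) for temporal-difference learning. Melo, Meyn and Ribeiro (2008) and Zou, Xu and Liang (2019) allow the transition law to depend on the parameter, provided the dependence is weak. Here one effect of that dependence has a favorable sign, and the other is multiplied by the Euler error. Mehta and Meyn (2026) give counterexamples for the related Q-learning algorithm.

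The welfare bound is a version of the residual bounds of Santos (2000), in the marginal-utility metric of Li and Stachurski (2014). The noise is handled by the Poisson-equation method of Benveniste, Métivier and Priouret (1990). Constructing preferences to fit a given rule is the idea of the inverse optimal problem; see Cox, Hobson and Obłój (2014).

Sections 2 and 3 describe the economy and the algorithm. Section 4 contains the main results, Section 5 treats variants of the algorithm, and Section 6 concludes. The supporting lemmas are proved in the appendix.

## 2 The model

An agent with initial wealth $w_0>0$ has lifetime utility $E\sum_t\beta^tu(c_t)$, where $0\le c_t\le w_t$ and
$$w_{t+1}=R(w_t-c_t)+y_{t+1},\qquad 0<\beta<1<R.$$
The function $u$ is continuous on $\mathbb R_+$, strictly increasing, concave, and $C^3$ on $(0,\infty)$. Özak also requires $u$ and its first three derivatives to be bounded by a multiple of a positive continuous function with compact sublevel sets. Write $\rho=\beta R$.

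**Assumption A.** Incomes are i.i.d. with law $\Gamma$. This law has a lower semicontinuous density $\gamma$ with full support on $\mathcal Y=[\underline y,\bar y)$, where $0<\underline y<\bar y<\infty$.

A rule is a point $\alpha=(\alpha^0,\alpha^1)$ of $\Lambda=[0,\bar y/R]\times[1-1/R,1]$. With $x(w)=(1,w)^\top$, it prescribes consumption and savings
$$c_\alpha(w)=\min\{\alpha\cdot x(w),w\},\qquad s_\alpha(w)=w-c_\alpha(w).$$
The constraint binds up to the *kink* $k_\alpha=\alpha^0/(1-\alpha^1)$, which is infinite if $\alpha^1=1$. Put $a_\alpha=R(1-\alpha^1)\in[0,1]$, so that $Rs_\alpha(w)=a_\alpha(w-k_\alpha)_+$. The transition operator is $P_\alpha f(w)=Ef(Rs_\alpha(w)+y)$. I write $\pi_\alpha$ for the stationary law and $U_\alpha(w)$ for lifetime utility under the rule.

Call $\alpha$ *regular* if $\underline y<k_\alpha<\bar y$ and $0<a_\alpha<1$. Regular rules are interior to $\Lambda$. Such a rule leaves $[\underline y,\bar w_\alpha]$ invariant, where
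$$\bar w_\alpha=k_\alpha+\frac{\bar y-k_\alpha}{1-a_\alpha},$$
and $\pi_\alpha$ is carried by this interval (Lemma A.1).

Finally, $c^*$, $v$ and $k^*$ denote the consumption function, value function and kink of a fully rational agent.

## 3 Learning

Define marginal utility, the Euler error (or expected regret), and the direction of adjustment by
$$m_\alpha=u'\circ c_\alpha,\qquad e_\alpha=\rho P_\alpha m_\alpha-m_\alpha,\qquad \psi_\alpha(w)=u''(c_\alpha(w))\,x(w)\,\mathbf 1\{w>k_\alpha\}.$$
For a regular rule, let $\|e_\alpha\|$ be the maximum of $|e_\alpha|$ over its saving range $[k_\alpha,\bar w_\alpha]$.

Fix a symmetric positive definite matrix $M$ and decreasing gains $\kappa_t>0$. In period $t$ the agent consumes $c_{\alpha_t}(w_t)$, and after seeing $w_{t+1}$ she sets
$$\alpha_{t+1}=\alpha_t+\kappa_tMH_t,\qquad H_t=\big(\rho\,m_{\alpha_t}(w_{t+1})-m_{\alpha_t}(w_t)\big)\psi_{\alpha_t}(w_t).\tag{DG}$$
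An update that leaves $\Lambda$ is replaced by some point of $\Lambda$, chosen by a *projection facility*. The averaged dynamics are
$$\dot\alpha=Mh(\alpha),\qquad h(\alpha)=\int e_\alpha\psi_\alpha\,d\pi_\alpha.\tag{ODE}$$
Vectors are measured in the norm $|z|^2=z^\top M^{-1}z$, while $z\cdot z'$ is the usual dot product.

## 4 Convergence and Optimality

**Assumption B.** The density $\gamma$ is continuously differentiable and Lipschitz on $\mathcal Y$.

**Assumption C.** $\sum_t\kappa_t=\infty$ and $\sigma^2:=\sum_t\kappa_t^2<\infty$.

**Claim** (Özak, 2013, Theorem 4.1). *Under Assumptions A–C there is a unique $\alpha^*\in\Lambda$ such that:*

1. *$\alpha^*$ is optimal, meaning that it maximizes $\alpha\mapsto\int U_\alpha\,d\pi_{\alpha^*}$ on $\Lambda$;*
2. *$\alpha^*$ minimizes $\alpha\mapsto\int e_\alpha^2\,d\pi_{\alpha^*}$ on $\Lambda$;*
3. *$\alpha^*$ is an asymptotically stable equilibrium of (ODE);*
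4. *the algorithm converges to $\alpha^*$ almost surely;*
5. *$k_{\alpha^*}=k^*$, and the lowest stationary wealth level is $\underline y$.*

**Proposition 4.1.** *In every economy, part 4 fails as a statement about all initial rules.*

*Proof.* The rules with $k_\alpha\ge\bar y$ form a triangle covering half of $\Lambda$. If $\alpha_0$ lies in it, and either $w_0<\bar y$ or $\alpha_0^1=1$, the agent is always constrained. Then $H_t=0$ for all $t$, so different initial rules give different limits. ∎

Özak notes in his Section 5.1 that constrained agents may fail to start learning, so one might hope to save the Claim by restricting the initial rule. Theorem 4.3 rules this out. Its proof uses the corrected theorem, which I therefore give first. It needs one more assumption, which the counterexample also satisfies.

**Assumption D.** $\rho<1$ and $u''<0$.

Fix a regular rule $\hat\alpha$ and a closed ball $B_0$ of regular rules centered at it. Fix a compact interval $W\subset(0,\infty)$ containing $w_0$ and every $[\underline y,\bar w_\alpha]$ with $\alpha\in B_0$. Choose $K$ such that $|u'|,|u''|,|u'''|\le K$ and $|u''|\ge1/K$ on $W$. Constants, including those in $O(\cdot)$, may depend on $\hat\alpha,B_0,W,K,\beta,R,\Gamma$ and $M$, but not otherwise on $u$, and not on the gains.

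**Theorem 4.2.** *Under Assumptions A–D there are constants $r,\varepsilon_0,C>0$ with the following property. If $\varepsilon:=\|e_{\hat\alpha}\|\le\varepsilon_0$, then $h$ has exactly one zero $\alpha^e$ in $B=\{|\alpha-\hat\alpha|\le r\}\subseteq B_0$. It satisfies $|\alpha^e-\hat\alpha|\le C|h(\hat\alpha)|$, and:*

*(i) $0\le v-U_{\alpha^e}\le C\varepsilon^2$ on $[\underline y,\bar w_{\alpha^e}]$. In particular, no rule improves on $\int U_{\alpha^e}\,d\pi_{\alpha^e}$ by more than $C\varepsilon^2$.*

*(ii) $\|e_{\alpha^e}\|\le C\varepsilon$.*

*(iii) $\alpha^e$ is exponentially stable for (ODE) and attracts all of $B$.*

*(iv) If $\alpha_0\in B$ and each update is projected onto $B$ in the norm $|\cdot|$, then $\alpha_t\to\alpha^e$ almost surely. If $|\alpha_0-\hat\alpha|\le r/4$, the original algorithm, with any projection facility on $\Lambda$, converges to $\alpha^e$ with probability at least $1-C\sigma$.*

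*(v) $|k_{\alpha^e}-k^*|\le C\varepsilon$, and the lowest stationary wealth level is $\underline y$.*

*Proof.* Take $r$ no larger than the radius of $B_0$. For $\alpha,\alpha'\in B$, put $\Delta=\alpha-\alpha'$ and $\delta=m_\alpha-m_{\alpha'}$.

*First, the key inequality.* We have
$$e_\alpha-e_{\alpha'}=\rho(P_\alpha-P_{\alpha'})m_\alpha+\rho P_{\alpha'}\delta-\delta.$$
Where $\delta>0$, rule $\alpha$ saves more than $\alpha'$, so $(P_\alpha-P_{\alpha'})m_\alpha\le0$ because $m_\alpha$ is decreasing. Where $\delta<0$, both signs reverse. Cauchy–Schwarz and stationarity give $\int\delta\,P_{\alpha'}\delta\,d\pi_{\alpha'}\le\int\delta^2d\pi_{\alpha'}$. Hence
$$\int\delta\,(e_\alpha-e_{\alpha'})\,d\pi_{\alpha'}\le-(1-\rho)\int\delta^2\,d\pi_{\alpha'}.\tag{4.1}$$

*Second, $h$ is strongly monotone.* Write
$$h(\alpha)-h(\alpha')=\int(e_\alpha-e_{\alpha'})\psi_{\alpha'}\,d\pi_{\alpha'}+\int e_\alpha\,\big(\psi_\alpha\,d\pi_\alpha-\psi_{\alpha'}\,d\pi_{\alpha'}\big).\tag{4.2}$$
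The functions $m_\alpha(w)$ and $e_\alpha(w)$ are Lipschitz in $(\alpha,w)$ on $B_0\times W$. The interval between the two kinks has length $O(|\Delta|)$. Outside it,
$$\psi_\alpha-\psi_{\alpha'}=O(|\Delta|),\qquad\Delta\cdot\psi_{\alpha'}-\delta=O(|\Delta|^2).$$
Inside it, these differences are $O(1)$ and $O(|\Delta|)$ respectively.

By Lemma A.1, the stationary laws have bounded densities and are Lipschitz in total variation. So the dot product of $\Delta$ with the first integral in (4.2) equals the left side of (4.1) up to $O(|\Delta|^3)$. In the second integral, the measure has total variation $O(|\Delta|)$ and is carried by the two saving ranges, where $|e_\alpha|\le\varepsilon+Cr$. These bounds also show that $h$ is Lipschitz.

All rules in $B_0$ save on a common subinterval of $\mathcal Y$, and there $|\delta|\ge|\Delta\cdot x|/K$. Lemma A.1 also gives $\pi_{\alpha'}\ge p\Gamma$ with $p>0$. Thus the right side of (4.1) is at most $-2\lambda|\Delta|^2$ for a constant $\lambda>0$. For small $r$ and $\varepsilon_0$,
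$$\Delta\cdot\big(h(\alpha)-h(\alpha')\big)\le-\big(2\lambda-C(\varepsilon+r)\big)|\Delta|^2\le-\lambda|\Delta|^2.\tag{4.3}$$

*Third, the equilibrium.* Since $|h(\hat\alpha)|\le C\varepsilon$, reducing $\varepsilon_0$ makes $(\alpha-\hat\alpha)\cdot h(\alpha)<0$ on $\partial B$. So $Mh$ points inward, and Brouwer's theorem gives a zero $\alpha^e\in B$. By (4.3) it is unique and $|\alpha^e-\hat\alpha|\le C|h(\hat\alpha)|$. We may assume this distance is at most $r/4$.

Lipschitz continuity of $e$ now gives (ii), and Lemma A.2 gives (i) and the bound in (v). The lowest stationary wealth is $\underline y$ because $\alpha^e$ is regular. Along (ODE), the derivative of $|\alpha-\alpha^e|^2$ is at most $-2\lambda|\alpha-\alpha^e|^2$, which gives (iii).

*Fourth, convergence.* For the projected algorithm let $V_t=|\alpha_t-\alpha^e|^2$, and let $\tilde\alpha_{t+1}$ be the update before projection. By (4.3),
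$$V_{t+1}\le|\tilde\alpha_{t+1}-\alpha^e|^2\le(1-2\lambda\kappa_t)V_t+\xi_t,$$
where
$$\xi_t=2\kappa_t(\alpha_t-\alpha^e)\cdot\big(H_t-h(\alpha_t)\big)+C\kappa_t^2.$$
By Lemma A.3, $\sum\xi_t$ converges almost surely. The sequence $V_t-\sum_{j<t}\xi_j$ is then nonincreasing and bounded below, so $V_t$ converges and $\sum\kappa_tV_t<\infty$. Assumption C forces $V_t\to0$.

If $|\alpha_0-\hat\alpha|\le r/4$, then $V_0\le r^2/4$. By Lemma A.3 and Markov's inequality, all partial sums of $\xi_t$ are at most $r^2/4$ with probability at least $1-C\sigma$. On this event $|\tilde\alpha_{t+1}-\hat\alpha|\le r/\sqrt2+r/4<r$ for all $t$. No projection occurs, so the two algorithms coincide. ∎

When $\varepsilon=0$, the theorem recovers parts 1, 3 and 5 of the Claim exactly, together with a local form of part 4. The next result shows that this conclusion can be destroyed by an arbitrarily small change in preferences.

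**Theorem 4.3.** *Let $0<\beta<1<R$ with $\beta R<1$, and fix $M$ and $w_0$. There is an economy satisfying all the assumptions above, with $\gamma\in C^1(\mathbb R)$ and $\underline y<k^*<\bar y$, in which:*

*(a) a regular rule $\alpha^e$ has the stability and convergence properties (iii) and (iv) of Theorem 4.2, but violates each of parts 1, 2 and 5 of the Claim;*

*(b) no rule in $\Lambda$ satisfies parts 1, 3 and 5 of the Claim together.*

*Proof. First, the economy.* Let $\mathcal Y=[1,\frac52)$. Take $\gamma\in C^1(\mathbb R)$ positive exactly on $(1,\frac52)$, equal to a constant $\gamma_0$ on $[\frac32,\frac94]$, and such that
$$\Gamma([\tfrac32,\tfrac52])\le(1-\rho)/4.\tag{4.4}$$
In particular $Ey\le\frac74$. Put $\theta=1/(1+2R)$, $\hat\alpha=(2\theta,1-\theta)$ and $\hat c=c_{\hat\alpha}$. This rule is regular, with kink $2$ and $\hat w:=\bar w_{\hat\alpha}<3$, and $Rs_{\hat\alpha}<\frac12$ on $[1,\hat w]$. Hence, from every state in $[1,\hat w]$, the transition density equals $\gamma_0$ on $J=[2,\frac94]$. So does the density of $\pi_{\hat\alpha}$.

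Lemma A.4 supplies a smooth function $\zeta$, vanishing on $[\frac94,\infty)$, and a family of utilities $u_\eta(c)=\int_0^c(f+\eta g)$. For small $\eta\ge0$ these satisfy all the assumptions with a common $K$. Moreover,
$$e_{\hat\alpha}=\eta\zeta\ \text{ on }[2,\hat w],\tag{4.5}$$
$$\int_J\zeta\,f'(\hat c)\,x\,dw=0,\qquad\int_J\zeta\,x\,dw\ne0,\qquad|\zeta(2)|>\tfrac12\max_J|\zeta|.\tag{4.6}$$
At $\eta=0$ the Euler error vanishes on all of $[2,\infty)$, so $c^*=\hat c$ on $[1,\infty)$ by Lemma A.2. I show that every sufficiently small $\eta>0$ has the required properties. From here on, constants may also depend on $f$, $g$ and $\zeta$.

Theorem 4.2 applies, with a ball $B$ independent of $\eta$, and gives $k^*\to2$ as $\eta\to0$. By (4.5) and the first condition in (4.6), $h(\hat\alpha)=O(\eta^2)$. Therefore
$$\alpha^e=\hat\alpha+O(\eta^2),\qquad e_{\alpha^e}=\eta\zeta+O(\eta^2)\ \text{ on }[k_{\alpha^e},\bar w_{\alpha^e}].\tag{4.7}$$

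*Second, $\alpha^e$ is not optimal.* For the stationary chain of a regular rule $\alpha$, define
$$T_\alpha(e)=\sum_{n\ge0}(\beta a_\alpha)^n\,E\big[x(w_0)\,\mathbf 1\{w_0,\dots,w_n>k_\alpha\}\,e(w_n)\big].$$
By Lemma A.5, optimality requires $T_{\alpha^e}(e_{\alpha^e})=0$. The law of $(w_0,\dots,w_n)$ has a density and, by Lemma A.1, is continuous in $\alpha$ in total variation. So (4.7) and dominated convergence give $T_{\alpha^e}(e_{\alpha^e})/\eta\to T_{\hat\alpha}(\zeta)$. Since the transition density is constant on $J$,
$$T_{\hat\alpha}(\zeta)=\gamma_0\int_J\zeta\,x\,dw+\gamma_0\Big(\int_J\zeta\,dw\Big)A$$
for a vector $A$ with nonnegative entries. If $\int_J\zeta\ne0$, the first coordinate is nonzero. If $\int_J\zeta=0$, the vector is nonzero by (4.6). Thus part 1 fails.

*Third, $\alpha^e$ does not minimize regret.* At $\eta=0$, consider the competitor $\alpha(\tau)=\hat\alpha-(\tau,0)$ for small $\tau>0$. Its kink is $2-\tau/\theta$. Below that kink,
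$$e_{\alpha(\tau)}=e_{\hat\alpha}+\tau D+o(\tau)\ \text{ uniformly},\qquad D=\rho E\big[|f'(\hat c(y))|\mathbf 1\{y>2\}\big]>0.$$
Above it, both errors are $O(\tau)$ on the support of $\pi_{\hat\alpha}$. Also $e_{\hat\alpha}(w)=f(2)-f(w)<0$ for $w<2$. Hence
$$\int\big(e_{\alpha(\tau)}^2-e_{\hat\alpha}^2\big)\,d\pi_{\hat\alpha}=2\tau D\int_{w<2}e_{\hat\alpha}\,d\pi_{\hat\alpha}+o(\tau)<0.$$
Fix such a $\tau$. By continuity, the strict inequality persists for small $\eta$ with $\alpha^e$ in place of $\hat\alpha$. Thus part 2 fails.

*Fourth, $\alpha^e$ has the wrong kink.* Suppose $k_{\alpha^e}=k^*=k$. The rational Euler equation at $k$ gives
$$e_{\alpha^e}(k)=\rho E\big[m_{\alpha^e}(y)-u'(c^*(y))\big].$$
The integrand vanishes for $y\le k$, and $k>\frac32$. Lemma A.2 and (4.4) then give $|e_{\alpha^e}(k)|\le\frac14\|e_{\alpha^e}\|$. But by (4.6) and (4.7), $|e_{\alpha^e}(k)|/\|e_{\alpha^e}\|$ tends to a limit above $\frac12$. Thus part 5 fails, and (a) is proved.

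*Finally, no other rule works.* Suppose that, along a sequence $\eta\downarrow0$, rules $\alpha_\eta\in\Lambda$ satisfy parts 1, 3 and 5. Eventually $k_{\alpha_\eta}=k^*\ge\frac{15}8$. Since $a_{\alpha_\eta}\le1$, the process $(w_t-k^*)_+$ is then dominated by
$$X_{t+1}=\big(X_t+y_{t+1}-\tfrac{15}8\big)_+.$$
A reflected random walk with bounded i.i.d. steps of negative mean converges in law, from any start, to a distribution with finite mean and an atom $p_0>0$ at zero (Lindley, 1952). Thus $\pi_{\alpha_\eta}$ has finite mean and gives mass at least $p_0$ to constrained states. It follows that $\pi_{\alpha_\eta}\ge p_0\Gamma$.

Let $v^0$ and $U^0_\alpha$ refer to the economy $\eta=0$, and set
$$L(\alpha,w)=v^0(w)-u_0(c_\alpha(w))-\beta P_\alpha v^0(w).$$
For $w\ge1$, this function is continuous, satisfies $0\le L\le v^0-U^0_\alpha$, and vanishes only if $c_\alpha(w)=\hat c(w)$. Since $g$ has compact support, $\sup|u_\eta-u_0|=O(\eta)$. Comparing the optimal rule $\alpha_\eta$ with $\hat\alpha$, for which $U^0_{\hat\alpha}=v^0$, gives
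$$p_0\int L(\alpha_\eta,y)\,d\Gamma(y)\le\int\big(v^0-U^0_{\alpha_\eta}\big)\,d\pi_{\alpha_\eta}=O(\eta).$$
Every limit point of $\alpha_\eta$ therefore agrees with $\hat c$ on $\mathcal Y$, and so equals $\hat\alpha$. Eventually $\alpha_\eta\in B$, where $\alpha^e$ is the only equilibrium. This contradicts (a). ∎

The original argument links its five properties through its Corollary A.3 and Proposition A.5. The former relies on finding a linear rule that is closer to $c^*$ at every wealth level. The latter, in its equation (A.14), treats the Euler error as a multiple of the current consumption error, although it also contains next period's error. In fact, equilibrium requires $\int e_\alpha\psi_\alpha\,d\pi_\alpha=0$, while interior optimality requires $T_\alpha(e_\alpha)=0$, and these are different conditions.

## 5 Extensions and Variations

The results do not depend on the precise timing of the algorithm. Set $\alpha_{-1}=\alpha_0$.

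**Corollary 5.1.** *Under their respective assumptions, Theorems 4.2 and 4.3 hold with the same $\alpha^e$ if (DG) is modified in any of the following ways:*

- *$H_t$ is replaced by its conditional expectation (forward-looking learning);*
- *$m_{\alpha_t}(w_t)$ is replaced by $m_{\alpha_{t-1}}(w_t)$ (zero-intelligence learning);*
- *consumption in period $t$ is chosen with $\alpha_{t-1}$.*

*Proof.* Only Lemma A.3 needs checking. The first change removes a martingale difference. The second alters $H_t$ by $O(\kappa_{t-1})$. The third alters the conditional law of $w_{t+1}$ by $O(\kappa_{t-1})$ in total variation and keeps its density bounded. The additional errors sum to $O(\sum_{t\ge1}\kappa_t\kappa_{t-1})=O(\sigma^2)$. ∎

## 6 Conclusions

Learning from Euler errors need not produce an optimal linear rule, even when it converges to a stable interior one. Under Assumptions A–D, it does produce a nearly optimal rule locally, provided a regular rule has sufficiently small Euler errors.

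The utility function in the counterexample is specially constructed, and the example does not contradict the small welfare losses reported by Howitt and Özak (2014). I have not verified the smallness condition for their calibration, and I claim no global convergence result.

## Appendix

## A Proofs

Operators act on bounded measurable functions on $W$, with the supremum norm. Let $\Pi_\alpha$ map a function to its $\pi_\alpha$-mean.

**Lemma A.1.** *Each $\alpha\in B_0$ has a unique stationary law. It is carried by $[\underline y,\bar w_\alpha]$, has density at most $\sup\gamma$, and satisfies $\pi_\alpha\ge p\Gamma$ for a constant $p>0$. The operators $P_\alpha$, $\Pi_\alpha$ and $Z_\alpha=(I-P_\alpha+\Pi_\alpha)^{-1}$ are bounded and Lipschitz in $\alpha$, uniformly on $B_0$.*

*Proof.* Choose $y_1$ strictly between $\underline y$ and $\min_{B_0}k_\alpha$. Whenever income is at most $y_1$, wealth above the kink falls by at least a fixed amount, and wealth below the kink stays below it. So there is an $N$ such that, after $N$ such incomes, the agent is constrained from any start in $W$. Her next wealth then has law $\Gamma$. Hence
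$$P_\alpha^{N+1}(w,\cdot)\ge p\Gamma,\qquad p=\Gamma([\underline y,y_1])^N>0.$$
Doeblin's coupling gives a unique $\pi_\alpha\ge p\Gamma$, with $\|P_\alpha^n-\Pi_\alpha\|\to0$ geometrically and uniformly on $B_0$. Thus $Z_\alpha=I+\sum_{n\ge1}(P_\alpha^n-\Pi_\alpha)$ is uniformly bounded. The support and density bounds follow from invariance.

By Assumption B, $\gamma$ extended by zero has bounded variation on $\mathbb R$. Translation of $\gamma$ is therefore Lipschitz in $L^1$, so $P_\alpha$ is Lipschitz. The remaining claims follow from the identities (cf. Schweitzer, 1968)
$$\pi_\alpha-\pi_{\alpha'}=\pi_\alpha(P_\alpha-P_{\alpha'})Z_{\alpha'},\qquad Z_\alpha-Z_{\alpha'}=Z_\alpha(P_\alpha-P_{\alpha'}-\Pi_\alpha+\Pi_{\alpha'})Z_{\alpha'}.\quad∎$$

I use the following standard facts about the rational problem under Assumption D (see Schechtman and Escudero, 1977). The value $v$ is finite and concave and solves the Bellman equation. The maximizer $c^*$ is unique, and it is positive for $w>0$. The envelope theorem gives $v'=m^*:=u'\circ c^*$, so $m^*$ is nonincreasing. With $s^*(w)=w-c^*(w)$,
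$$m^*(w)\ge\rho Em^*(Rs^*(w)+y),\quad\text{with equality if }s^*(w)>0.\tag{A.1}$$
Also, $c^*(w)=w$ exactly when $u'(w)\ge\rho Em^*(y)$.

No Inada condition is needed for positivity. The slopes of $v$ on $[\underline y,\infty)$ are finite and at most $u'(0+)$, so $\rho<1$ excludes zero consumption. Finally, equality in (A.1) is impossible at $w=\underline y$, so $c^*(\underline y)=\underline y$.

**Lemma A.2.** *Let $\alpha$ be regular and $b\ge\bar w_\alpha$. Put*
$$d=\frac{\max_{[k_\alpha,b]}|e_\alpha|}{1-\rho},\qquad\mu=\min_{[\underline y,b]}|u''|.$$
*Then, on $[\underline y,b]$,*
$$|m^*-m_\alpha|\le d,\qquad0\le v-U_\alpha\le\frac{d^2}{\mu(1-\beta)}.$$
*If $d<\mu(b-k_\alpha)$, then $u'(k^*)=\rho Em^*(y)$ and $|k^*-k_\alpha|\le d/\mu$.*

*Proof.* The interval $[\underline y,b]$ is invariant under $\alpha$. Put $\delta=m^*-m_\alpha$ and
$$q=\rho P_\alpha m^*-m_\alpha=e_\alpha+\rho P_\alpha\delta.$$
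If $s^*(w)>s_\alpha(w)$, equality in (A.1) and monotonicity of $m^*$ give $0<\delta(w)\le q(w)$. Here $e_\alpha(w)\le(1-\rho)d$ even if $w<k_\alpha$, because $e_\alpha$ is increasing below the kink. If $s^*(w)<s_\alpha(w)$, then $w>k_\alpha$, and (A.1) gives $q(w)\le\delta(w)<0$. So wherever $\delta\ne0$,
$$|\delta|\le|q|\le(1-\rho)d+\rho\sup|\delta|.$$
It follows that $|\delta|\le d$ everywhere, and $|q|\le d$ wherever $\delta\neq0$. In particular $|s^*-s_\alpha|\le d/\mu$.

The concave function $F(s)=u(w-s)+\beta Ev(Rs+y)$ has derivative $q(w)$ at $s_\alpha(w)$. Hence
$$0\le v(w)-F(s_\alpha(w))\le q(w)\big(s^*(w)-s_\alpha(w)\big)\le d^2/\mu.$$
Summing with discounting along the path of $\alpha$ gives the welfare bound.

Lastly, $|\rho Em^*(y)-u'(k_\alpha)|=|q(k_\alpha)|\le d$. If $d<\mu(b-k_\alpha)$, then $u'(b)<\rho Em^*(y)\le u'(\underline y)$. So $k^*\in[\underline y,b)$ solves $u'(k^*)=\rho Em^*(y)$, and the last bound follows. ∎

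**Lemma A.3.** *For the projected algorithm, the series $\sum_t\kappa_t(\alpha_t-\alpha^e)\cdot(H_t-h(\alpha_t))$ converges almost surely. The supremum of the absolute values of its partial sums has expectation at most $C(\sigma+\sigma^2)$.*

*Proof.* Put $G_\alpha=(\alpha-\alpha^e)\cdot(e_\alpha\psi_\alpha-h(\alpha))$ and $\nu_\alpha=Z_\alpha G_\alpha$. Since $\Pi_\alpha G_\alpha=0$, we have $\nu_\alpha-P_\alpha\nu_\alpha=G_\alpha$.

The difference $G_\alpha-G_{\alpha'}$ is $O(|\alpha-\alpha'|)$ outside the interval between the kinks and is bounded inside it. Its $L^1(W)$ norm is therefore $O(|\alpha-\alpha'|)$. Now $Z=I+Z(P-\Pi)$, and $P-\Pi$ maps $L^1(W)$ boundedly into bounded functions. With Lemma A.1, this gives
$$|\nu_\alpha(w)-\nu_{\alpha'}(w)|\le C|\alpha-\alpha'|+C\,\mathbf 1\{w\text{ lies between }k_\alpha\text{ and }k_{\alpha'}\}.\tag{A.2}$$

Write $\nu_t=\nu_{\alpha_t}$, and let $E_t$ condition on incomes up to $t$. Since $E_tH_t=(e_{\alpha_t}\psi_{\alpha_t})(w_t)$,
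$$(\alpha_t-\alpha^e)\cdot(H_t-h(\alpha_t))=N_{t+1}+\big[\nu_t(w_t)-\nu_{t+1}(w_{t+1})\big]+\big[\nu_{t+1}-\nu_t\big](w_{t+1}),$$
where
$$N_{t+1}=(\alpha_t-\alpha^e)\cdot(H_t-E_tH_t)+\nu_t(w_{t+1})-P_{\alpha_t}\nu_t(w_t)$$
is a bounded martingale difference. Multiply by $\kappa_t$ and sum.

The first series is an $L^2$-bounded martingale, so it converges, and its expected supremum is $O(\sigma)$ by Doob's inequality. The second converges by summation by parts, with partial sums $O(\kappa_0)=O(\sigma)$.

For the third, $|\alpha_{t+1}-\alpha_t|\le C\kappa_t$, so the indicator in (A.2) requires $|w_{t+1}-k_{\alpha_t}|\le C\kappa_t$. This event has conditional probability $O(\kappa_t)$, because $w_{t+1}$ has a bounded conditional density. The third series therefore converges absolutely, with expected absolute sum $O(\sigma^2)$. ∎

**Lemma A.4.** *Take $\Gamma$, $\hat\alpha$ and $J$ as in the proof of Theorem 4.3. There are $f,g\in C^2(\mathbb R_+)$, with $g$ compactly supported, and $\zeta\in C_c^\infty(\mathbb R)$ vanishing on $[\frac94,\infty)$, such that (4.5) and (4.6) hold. For small $\eta\ge0$, the utilities $u_\eta(c)=\int_0^c(f+\eta g)$ satisfy the assumptions of the model and Assumption D with a common $K$. At $\eta=0$, $e_{\hat\alpha}=0$ on $[2,\infty)$.*

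*Proof.* On bounded continuous functions on $\mathbb R_+$, define
$$S\varphi(c)=\rho E\,\varphi\big(\hat c(y+c/2-1)\big)=\rho\int_0^\infty\varphi(\hat c(\omega))\,\gamma(\omega+1-c/2)\,d\omega.$$
For $w\ge2$ we have $\hat c(w)/2-1=Rs_{\hat\alpha}(w)$, and hence
$$(S\varphi)(\hat c(w))=\rho P_{\hat\alpha}(\varphi\circ\hat c)(w).\tag{A.3}$$

Let $n$ be a bounded $C^2$ function with bounded derivatives. As $\|S\|\le\rho<1$, the equation $\varphi=n+S\varphi$ has the solution $\sum_{j\ge0}S^jn$. This solution is also $C^2$ with bounded derivatives. Indeed, $\gamma\in C^1_c(\mathbb R)$ makes $S\varphi$ continuously differentiable with bounded derivative, so $\varphi\circ\hat c$ is Lipschitz. Then
$$(S\varphi)'(c)=\frac\rho2\int_0^\infty(\varphi\circ\hat c)'(\omega)\,\gamma(\omega+1-c/2)\,d\omega$$
is in turn continuously differentiable with bounded derivative.

*The function $f$.* Let $f$ be the solution for $n(c)=(2-c)_+^3$. Since $n=0$ on $[2,\infty)$, (A.3) shows that the Euler error for $u'=f$ vanishes there. Because $\hat c$ is increasing and concave, $S$ preserves the class of nonnegative, nonincreasing, convex functions. So $f$ and $f-Sn$ belong to this class.

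If $f$ had a smallest zero $c_1$, then $c_1\ge2$. But $y+c_1/2-1<c_1$ with positive probability, so $f(c_1)\ge Sf(c_1)>0$, a contradiction. Thus $f>0$. Also $f(\infty)=\rho f(\infty)$, so $f(\infty)=0$, and convexity gives $f'<0$ everywhere. Finally $Sn(c)=\rho E(3-y-c/2)_+^3$, so $f''\ge(Sn)''>0$ on $[0,4)$.

*The function $\zeta$.* Let $\mathcal Z$ be the space of functions in $C_c^\infty(\mathbb R)$ that vanish on $[\frac94,\infty)$ and meet the first condition in (4.6). That condition consists of two independent linear constraints. Take a bump with maximum $1$ at $w=2$ and small width. Correct it by a combination of two fixed test functions, supported inside $J$, that are dual to these constraints. The coefficients tend to zero with the width, so some member of $\mathcal Z$ meets the third condition in (4.6).

Suppose $\int_J\zeta x\,dw=0$ for all $\zeta\in\mathcal Z$. Then, on $J$, the functions $1$ and $w$ lie in the span of $f'(\hat c(w))$ and $wf'(\hat c(w))$. By dimension the two spans coincide, so both of the latter functions are affine. This makes $f'\circ\hat c$ constant on $J$, contradicting $f''>0$. Hence some member of $\mathcal Z$ meets the second condition. Adding a small multiple of it, if necessary, gives all three conditions.

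*The function $g$.* Solve $\varphi=n+S\varphi$ with $n(c)=-\zeta\big(2+(c-2)/(1-\theta)\big)$. Let $g$ be $\varphi$ times a smooth compactly supported cutoff equal to $1$ on $[0,3]$. Since $\hat w<3$, (A.3) gives $\rho P_{\hat\alpha}(g\circ\hat c)-g\circ\hat c=\zeta$ on $[2,\hat w]$, which proves (4.5).

As $f>0>f'$ and $g$ has compact support, $u_\eta'>0>u_\eta''$ for small $\eta$, with uniform bounds on $W$. The function $u_\eta$ is $C^3$, and it and its first three derivatives are bounded by a multiple of $1+c$. ∎

**Lemma A.5.** *Let $\alpha$ be regular. For every $\Delta\in\mathbb R^2$,*
$$\frac{d}{d\tau}\Big|_{\tau=0}\int U_{\alpha+\tau\Delta}\,d\pi_\alpha=-\frac{\Delta\cdot T_\alpha(e_\alpha)}{1-\beta}.$$

*Proof.* Draw $w_0$ from $\pi_\alpha$ and hold the incomes fixed as $\tau$ varies. Since $a_\alpha<1$, savings $s_t$ are Lipschitz in $\tau$ near zero, uniformly in $t$ and in the incomes. Almost surely no $w_t$ equals $k_\alpha$. So the derivatives at $\tau=0$ exist and satisfy
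$$\dot s_t=\mathbf 1\{w_t>k_\alpha\}\big(a_\alpha\dot s_{t-1}-\Delta\cdot x(w_t)\big),\qquad\dot s_{-1}=0.$$
Therefore
$$\dot s_t=-\sum_{j=0}^ta_\alpha^{t-j}\,\Delta\cdot x(w_j)\,\mathbf 1\{w_j,\dots,w_t>k_\alpha\}.$$
By dominated convergence, the derivative of expected utility is
$$\sum_t\beta^tE\big[m_\alpha(w_t)(R\dot s_{t-1}-\dot s_t)\big]=\sum_t\beta^tE\big[\dot s_t\,e_\alpha(w_t)\big].$$
Substitute the expression for $\dot s_t$, set $n=t-j$, and use stationarity to sum over $j$. This gives the formula. ∎
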